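\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tv}{\mathbf v}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\im}{im}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Deciding First-Order Acceleration for Affine Array Loops
with Bounded Scratch Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acceleration techniques for array programs rest on sufficient conditions: when
they fail, it remains unknown whether a first-order acceleration exists. We give
a necessary and sufficient condition, in Presburger arithmetic with free function
symbols, for affine loops with bounded scratch space. These loops have affine
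indices and updates, test only their counter and parameters, and hold temporary
values in boundedly many array cells at a time. The condition is decidable. When
it holds, an $\exists^*\forall^*$ acceleration can be computed, also under any
additional quantifier-free guard. Without the bound on scratch space, definability
is undecidable. We then identify a decidable class that allows unbounded scratch
space: loops with unit strides, no conditionals and a guard on the parameters only,
for which an associated rank test never fails at a root of unity. There the
algorithm rests on a theorem of Bombieri and Zannier on sparse polynomials.
\end{abstract}

\section{Introduction}

To accelerate a loop is to express the transitive closure of its body by a
formula. For affine maps on integer variables, the reach of Presburger arithmetic
is understood: an algebraic condition on the matrix characterizes the maps whose
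iteration is definable \cite{Boi}, and the finite monoid property suffices under
arbitrary Presburger guards \cite{FL}.

Alberti, Ghilardi and Sharygina \cite{AGS} posed the definability problem for
arrays, modeled as free function symbols over Presburger arithmetic. They proved
that \emph{local ground assignments}, whose iterations pass no array data to one
another, have $\exists^*\forall^*$ accelerations. They singled out the extension
of this result to further loops as a challenge.

Figure~\ref{fig:ex} shows what happens when data do pass between iterations.
Loops (a) and (b) both compute a sum, but only the first has a definable
acceleration. Loop (d) has one for every numerical value of $d$, but not when $d$
is a parameter. Loops (e) and (f) have the same accesses and dependences, and still
fall on opposite sides. An exact criterion must therefore look at the coefficients,
and at the information that the loop leaves behind in its arrays.

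\begin{figure}[t]
\centering
\begin{tabular}{llc}
 & loop body & definable\\ \hline
(a) & $a[i+1]:=a[i]+a[i+1]$ & yes\\
(b) & $x:=x+a[i]$ & no\\
(c) & $x:=x+a[i+1]-a[i]$ & yes\\
(d) & $x:=x+a[i+d]-a[i]$ & no\\
(e) & $x:=x+a[i];\ \ w:=w+a[i];\ \ b[i]:=w$ & yes\\
(f) & $x:=2x+a[i];\ \ w:=2w+a[i];\ \ b[i]:=w$ & no
\end{tabular}
\caption{Six loops. Each has the guard $i<N$ and ends with $i:=i+1$.}
\label{fig:ex}
\end{figure}

We study \emph{affine loops}, whose indices and updates are affine and whose tests
concern the counter and the parameters. We make three contributions.

First, we solve the definability problem for affine loops with \emph{bounded
scratch space}: at any time, boundedly many cells have been written and will be
written again. This hypothesis is decidable. It is automatic if each array is
written by a single instruction, and it does not restrict reads or scalar
variables. To such a loop we associate finitely many linear systems. Its
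acceleration is first-order definable if and only if none of them has a
\emph{drift}, a trajectory with bounded inputs and outputs and unbounded state
(Theorem~\ref{thm:main}). The criterion is decidable. Moreover, if any first-order
formula defines the acceleration, then an $\exists^*\forall^*$ formula does, and
we compute it.

Second, we show that definability is undecidable for arbitrary affine loops
(Theorem~\ref{thm:undec}). So the bound on scratch space cannot be dropped.

Third, we treat unbounded scratch space for loops with unit strides, no
conditionals and a guard on the parameters only. Definability is decidable for
them provided a rank test never fails at a root of unity, and this proviso is
itself decidable (Theorem~\ref{thm:unif}). The answer can depend on arithmetic: the
loop of Example~\ref{ex:23} can be accelerated because $3$ is not a power of $2$.

\medskip\noindent{\it Related Work.}
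Array loops are summarized through counter automata in \cite{BHIKV}, and the
accelerations of \cite{AGS} lead to decision procedures for safety in \cite{AGS2}.
The closest recent work is by Frohn and Giesl \cite{FG}. They compute closed forms
for loops that reuse values written in the previous iteration, provided that no
right-hand side mixes such values with cells newly reached by the scan. Loop (a) is
their Example~13, left for future work because its closed form needs a richer
theory. These papers give sufficient conditions. We know of no earlier decision
procedure for the existence of a first-order acceleration of an array loop. Our
class does not contain theirs: \cite{AGS} allows non-affine terms, and \cite{FG}
allows nonlinear arithmetic and multidimensional arrays. They also produce
assignments, whereas we produce relations, and this is unavoidable
(Example~\ref{ex:rel}).

We borrow several ideas. Polyhedral analysis of affine accesses goes back to
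\cite{Fea}, and earlier values are read off an array through their last update in
\cite{KV}. Section~\ref{sec:drifts} uses classical observability theory \cite{Son};
the absence of drifts is a weak relative of the stability notions of \cite{SW}.
Lemma~\ref{lem:ef} is the back-and-forth argument of \cite{FR}, made uniform in the
size of the arrays as in the collapse theorems of \cite{BL}. Perturbing an input to
defeat sparse linear tests is the idea of \cite{Eri}. The recursion in
Appendix~\ref{app:modes} follows \cite{FGS,ALS}.

\medskip
Sections~\ref{sec:prel} and~\ref{sec:loops} fix the logic and the loops.
Sections~\ref{sec:drifts} and~\ref{sec:regimes} introduce drifts and the linear
systems of a loop. Section~\ref{sec:main} proves the characterization,
Section~\ref{sec:unb} deals with unbounded scratch space, and
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

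Formulae are interpreted in expansions of $(\Z,0,1,+,<)$ by free constants and free
unary function symbols, the \emph{arrays}. As in \cite{AGS}, terms may contain
if-then-else and division by numerals. By quantifier elimination, any condition of
pure Presburger arithmetic can serve as a test in a term. A
\emph{$\Sigma^0_2$-formula} has a prefix $\exists^*\forall^*$ and a quantifier-free
matrix.

A \emph{form} on a tuple $X\in\Z^N$ is an expression $c_0+\sum_j c_jX_j$ with
integer coefficients. Its \emph{weight} is $\sum_{j\ge0}|c_j|$. We write
$X\equiv_{W,\mu}X'$ if $X$ and $X'$ are congruent modulo $\mu$ and every form of
weight at most $W$ has the same sign ($-$, $0$ or $+$) on both.

A \emph{scheme} turns each $X\in\Z^N$ into a structure. It assigns an entry of $X$
to each free constant, and to each array $a$ a finite list of pairs $(j,l)$, meaning
$a(X_j)=X_l$. The first applicable pair is used, and $a$ is zero where none applies.

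\begin{lemma}\label{lem:ef}
For every first-order sentence $\Phi$ there are $W,\mu\ge1$ such that, for every $N$
and every scheme, tuples $X\equiv_{W,\mu}X'$ in $\Z^N$ yield structures that agree
on $\Phi$.
\end{lemma}

The proof is in Appendix~\ref{app:ef}. What matters is that $W$ and $\mu$ do not
depend on $N$.

All polyhedra are rational, and partitions into polyhedra refer to their integer
points. We write $V$ for the affine hull of a polyhedron $\Pi$, and $V_0$ for the
linear space parallel to $V$. We call $\Pi$ \emph{wide} if it has an integer point
and its recession cone spans $V_0$.

\begin{lemma}\label{lem:wide}
{\rm (a)} Every polyhedron can be effectively partitioned into finitely many wide
ones. {\rm (b)} Let $\Pi$ be wide. Given a bound, finitely many affine functions
that are not constant on $V$, and finitely many vectors of $V_0$, there is an
integer point of $\Pi$ at which all the functions exceed the bound in absolute
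value, and whose translates by the given vectors lie in $\Pi$.
\end{lemma}

\begin{proof}
(a) Discard polyhedra without integer points. If $\Pi$ is not wide, some integer
linear function vanishes on its recession cone but not on $V_0$. This function is
bounded on $\Pi$. Slice $\Pi$ at its integer values and use induction on the
dimension.

(b) Choose an integer vector in the relative interior of the recession cone on
which the linear parts of the functions are all nonzero. Add a large multiple of it
to any integer point of $\Pi$.
\end{proof}

\section{Loops representation}\label{sec:loops}

A \emph{configuration} $\tv$ consists of a counter $i$, parameters $p\in\Z^m$, and
finitely many scalars and arrays. We call $c=(i,p)$ the \emph{control vector} and
put $e=(1,0,\dots,0)$. A \emph{condition} is a Boolean combination of affine
inequalities in $c$. An \emph{access} is an expression $a[f(c)]$, where $f$ is affine
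with integer coefficients. Its \emph{stride} is the coefficient of $i$ in $f$.

\begin{definition}
An \emph{affine loop} is the transition $\tau(\tv,\tv')$ performed by
\[
\begin{aligned}
&\mathsf{assume}\ \gamma(c);\\
&\mathsf{if}\ \theta_1(c)\ \mathsf{then}\ L_1:=E_1;\ \ \dots;\ \
 \mathsf{if}\ \theta_r(c)\ \mathsf{then}\ L_r:=E_r;\ \ i:=i+1 .
\end{aligned}
\]
Here $\gamma$ and the $\theta_j$ are conditions, each $L_j$ is a scalar or an access,
and each $E_j$ is an integer linear combination of $1$, $i$, parameters, scalars and
accesses.
\end{definition}

Further counters with constant increments are covered: if $j'=j+2$, say, introduce
the parameter $j-2i$. We fix a bound $\sigma\ge1$ on the absolute values of the
strides.

A \emph{run} is a sequence $\tv_0,\dots,\tv_n$ with $n\ge1$ and
$\tau(\tv_t,\tv_{t+1})$ for all $t<n$. \emph{Iteration $t$} is the step from $\tv_t$
to $\tv_{t+1}$. We put $c_t=c_0+te$ for every $t\in\Z$. The \emph{acceleration}
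$\tau^+$ is the set of all pairs $(\tv_0,\tv_n)$. It is \emph{definable} if it is
expressed by a first-order formula whose free symbols are among $\tv,\tv'$. Note that
$\tv$ and $i'$ determine $\tv'$.

\begin{definition}
An array cell is \emph{pending} at time $t$ of a run if it is written both by an
iteration before $t$ and by iteration $t$ or a later one. A loop has \emph{bounded
scratch space} if the number of pending cells is bounded over all runs and times.
\end{definition}

\begin{example}
If the indices of all writes to the same array differ by numerals, the scratch space
is bounded. This covers Figure~\ref{fig:ex}. It is also bounded for in-place
reversal, which swaps $a[i]$ and $a[N-i]$ under the guard $2i<N$. It is unbounded for
$b[i]:=x;\ b[i-d]:=0$ with a parameter $d\ge1$. \qed
\end{example}

\begin{lemma}\label{lem:scratch}
It is decidable whether an affine loop has bounded scratch space. If it has, one can
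compute $D\ge1$ such that, in every run, at most $D$ cells are written by two
iterations more than $D$ apart. At most $(r+1)D$ cells are then pending at any time.
\end{lemma}

\begin{proof}
Partition $\gamma$ into polyhedra on which all $\theta_j$ are constant. A \emph{write
type} is one of these polyhedra together with an array assignment executed on it. In a
run, each type is executed during an interval of iterations. A type of stride zero
writes only one cell.

Fix an ordered pair of types on the same array, with nonzero strides
$\sigma_1,\sigma_2$. A \emph{$d$-clash} is a pair of iterations $(t_1,t_2)$ with
$t_2-t_1>d$ at which the respective types write the same cell. The $d$-clashes of a
run are the integer points of a segment of a line
$\sigma_1t_1-\sigma_2t_2=\mathrm{const}$. Hence they concern distinct cells, and their
first coordinates form an arithmetic progression of step at most $\sigma$. Consider
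the statement
\begin{quote}
for every $d\ge1$, some run has two $d$-clashes whose first coordinates differ by more
than $d$.
\end{quote}
It is a Presburger sentence, because only $c_0$ and $n$ matter.

Suppose it is true. Take $d=B\sigma$ with $B\ge1$ arbitrary, and let $t$ be the least
first coordinate. At least $B+1$ clashes have $t\le t_1\le t+d$, and their cells are
all pending at time $t+d+1$. So the scratch space is unbounded.

Suppose it is false for every pair of types, and compute a common counterexample $d$.
Each pair then has at most $d+1$ $d$-clashes in a run, which yields $D$. A pending
cell either has two writes more than $D$ apart or was written in the last $D$
iterations. This gives the bound $(r+1)D$.
\end{proof}

\section{Drifts}\label{sec:drifts}

A \emph{linear system} on a rational vector space $S$ of dimension $k\ge1$ is a pair
of equations
\begin{equation}\label{eq:sys}
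s_{t+1}=As_t+Bu_t+b,\qquad y_t=Cs_t+b',
\end{equation}
where $A$ maps some full-rank lattice of $S$ into itself. The vectors $s_t,u_t,y_t$
are the \emph{state}, the \emph{input} and the \emph{output}. A \emph{trajectory} is a
solution of \eqref{eq:sys}. A \emph{homogeneous trajectory} is a solution of the
equations with $b$ and $b'$ deleted.

\begin{definition}
A \emph{drift} is a homogeneous trajectory, defined for all $t\ge0$, whose inputs and
outputs are bounded and whose states are unbounded.
\end{definition}

Let $M\ge k$ be a common multiple of the orders of those eigenvalues of $A$ that are
roots of unity. Put
\[
U=\bigcap_{j<k}\ker CA^j,\qquad H=A^kU,\qquad
Z=\im(A^M-1)+\sum_{j<M}\im A^jB .
\]
These spaces are computable, and they are $A$-invariant by the Cayley--Hamilton
theorem. The chain $A^jU$ is stationary from $j=k$ on, so $A$ is invertible on $H$.
Informally, $H$ consists of the states that never fade and never reach the output.

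\begin{proposition}\label{prop:drift}
{\rm (a)} If $A^M$ is not the identity on $H$, there is a drift.

{\rm (b)} There is no drift if and only if $H\cap Z=0$.

{\rm (c)} If $H\cap Z=0$, one can compute affine maps $F_0,\dots,F_{M-1}$ such that
every trajectory satisfies, for $t\ge k$,
\[
s_t=F_{t\bmod M}(s_0,\,t,\,u_{t-k},\dots,u_{t-1},\,y_{t-k},\dots,y_{t-1}).
\]
\end{proposition}

\begin{proof}
(a) The powers of $A|_H$ are integer matrices in a lattice basis of $H$. If all orbits
in $H$ are bounded, there are finitely many such powers. Then $A|_H$ has finite order,
so it is diagonalizable and $A^M=1$ on $H$. Otherwise an unbounded orbit is a drift,
with zero inputs and outputs.

(c) Write $\bar s$ for the class of $s$ in $S/Z$. There $B$ vanishes and $A^M=1$. Hence
$\bar s_{t+M}=\bar s_t+\kappa$, where $\kappa$ is the class of $\sum_{j<M}A^jb$. So on
each residue class of $t$ modulo $M$, the vector $\bar s_t$ is an affine function of
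$(s_0,t)$.

Now take a homogeneous trajectory of length $k$ whose inputs and outputs vanish and
which has $\bar s_k=0$. Then $s_0\in U$, and so $s_k\in H\cap Z=0$. Therefore, on the
affine space of all trajectories of length $k$, the state $s_k$ is an affine function
of $\bar s_k$, the inputs and the outputs. Apply this to the times $t-k,\dots,t$.

(b) Let $H\cap Z=0$. On a homogeneous trajectory $\bar s_t$ is periodic, so by the
previous paragraph bounded inputs and outputs give bounded states.

Conversely, let $0\ne h\in H\cap Z$. By (a) we may assume $A^Mh=h$. Write
\[
h=(A^M-1)g+\sum_{j<M}A^{M-1-j}Bu_j .
\]
Start a homogeneous trajectory at $s_0=g$ and repeat the inputs $u_0,\dots,u_{M-1}$
periodically. Then $s_M=s_0+h$, whence $s_{t+M}=s_t+A^th$ for all $t$. The outputs are
periodic because $CA^th=0$, while the states $s_{jM}=g+jh$ are unbounded.
\end{proof}

\section{Regimes}\label{sec:regimes}

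Two accesses of a loop may be far apart, or travel together, or cross, depending on the
control vector. We now separate these situations.

Let $\Pi$ be a polyhedron of control vectors with an integer point. Two accesses
$a[f]$ and $a[g]$ to the same array are \emph{linked} if $f-g$ is constant on $V$. The
classes of linked accesses are called \emph{windows}. Let $\rho$ be the largest value
of $|f-g|$ on $V$ over linked pairs, or $0$ if the loop has no accesses.

\begin{definition}
A \emph{$D$-regime} is a wide polyhedron with $e\in V_0$ such that, on its integer
points, $\gamma$ is true, every $\theta_j$ is constant, and $|f-g|>\rho+D\sigma$ for
all accesses $a[f],a[g]$ that are not linked.
\end{definition}

\begin{lemma}\label{lem:part}
For every $D$, the guard $\gamma$ can be effectively partitioned into finitely many
$D$-regimes and finitely many polyhedra that meet each line parallel to $e$ at most
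once.
\end{lemma}

\begin{proof}
Start with polyhedra on which all conditions are constant, and treat each by induction
on its dimension. If $e\notin V_0$, we are done. Otherwise put $K=\rho+D\sigma$. For
each pair $a[f],a[g]$ that is not linked, split into the cases $f-g\le-K-1$,
$f-g\ge K+1$ and $f-g=j$ with $|j|\le K$. Then apply Lemma~\ref{lem:wide}(a). A piece
whose affine hull is still $V$ lies in none of the hyperplanes $f-g=j$, so it is a
$D$-regime. The other pieces have smaller dimension.
\end{proof}

Fix a regime $\Pi$. The \emph{block} $J(c)$ of a window is the interval of cells from
its least to its greatest index at $c$. It has constant length. Since $e\in V_0$, all
accesses of the window have the same stride, and the block moves by this stride at each
iteration. Distinct blocks are disjoint at every integer point of $\Pi$.

Consider an iteration from $c$ to $c+e$, both in $\Pi$. We define:
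\begin{description}
\item[-] the \emph{state}, consisting of the control vector, the scalars and the
contents of all blocks;
\item[-] the \emph{input}, the contents after the iteration of the cells that
\emph{enter} a block, i.e., lie in $J(c+e)\setminus J(c)$;
\item[-] the \emph{output}, the contents after the iteration of the cells that
\emph{leave} a block, i.e., lie in $J(c)\setminus J(c+e)$.
\end{description}
The executed instructions and the positions of their accesses within the blocks are the
same throughout $\Pi$. Hence these vectors obey fixed equations \eqref{eq:sys} with
integer matrices. The states lie in $V\times\Q^q$, where $q$ counts scalars and block
cells. Moving the origin into $V$, we obtain a linear system on $S=V_0\times\Q^q$, the
\emph{system of the regime}. On its homogeneous trajectories the $V_0$-component is
constant.

\begin{example}
In Figure~\ref{fig:ex}(b), the constant input $1$ gives the drift $x_t=t$. In (d) the
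two accesses are not linked on the regimes where $d$ varies, and feeding them $1$ and
$0$ gives a drift. In (f), zero inputs and $w=0$ give the drift $x_t=2^t$. The other
three loops have no drift. In (a), (c) and (e), the content of each block cell is an
input or an output of an adjacent iteration. Moreover $x-a[i]$ is constant in (c),
while in (e) the scalar $w$ is an output and $x-w$ is constant. \qed
\end{example}

\section{Accelerating loops with bounded scratch space}\label{sec:main}

We first show that a drift defeats every first-order formula. This half needs no
hypothesis on scratch space, and it uses only arrays of finite support.

\begin{proposition}\label{prop:lower}
If $\tau$ is an affine loop and $\tau^+$ is definable, then no system of a regime of
$\tau$ has a drift.
\end{proposition}

\begin{proof}
Let $\Phi$ define $\tau^+$, and take $W,\mu$ from Lemma~\ref{lem:ef}. Fix a regime
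$\Pi$ and $n\ge1$.

The \emph{zone} of a window is $\bigcup_{0\le t\le n}J(c_t)$. Consider the runs of
length $n$ in which $c_0,\dots,c_n\in\Pi$, the zones are pairwise disjoint, and all
cells outside the zones are zero. Disjointness holds as soon as
$|f(c_0)-g(c_0)|>2\rho+2n\sigma$ for all pairs $a[f],a[g]$ that are not linked.

In such a run, a cell of a zone either belongs to the initial block, or enters exactly
once and is untouched until then. Likewise, it either belongs to the final block, or
leaves exactly once and is untouched afterwards. So these runs are parametrized by
$\pi=(s_0,u_0,\dots,u_{n-1})$, in which all coordinates except $c_0$ are arbitrary
integers. The pair $(\tv_0,\tv_n)$ is produced by a fixed scheme from the tuple
$X(\pi)$ that lists
\[
s_0,\quad s_n,\quad \text{all } u_t \text{ and } y_t,\quad
\text{and the indices of all cells of the zones.}
\]
Every entry of $X(\pi)$ is an affine function of $\pi$. Write $s_n=(c_n,\xi)$, where
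$\xi$ has $q$ entries. Call a form of weight at most $W$ \emph{valid} if its value on
$X(\pi)$ is constant as $c_0$ ranges over $V$ and the other coordinates over $\Q$.

\emph{Claim.} The $\xi$-parts of the valid forms span the dual of $\Q^q$.

Otherwise they all vanish on a nonzero integer vector $h$. Apply
Lemma~\ref{lem:wide}(b) to the product of $\Pi$ with the space of the other
coordinates. It gives a run of the above kind on which each form of weight at most $W$
that is not valid exceeds $W\mu\|h\|_\infty$ in absolute value. Replace $\xi$ by
$\xi+\mu h$. Valid forms keep their values, the others keep their signs, and residues
modulo $\mu$ are unchanged. By Lemma~\ref{lem:ef}, $\Phi$ still holds. But we have
changed $\tv_n$ without changing $\tv_0$ or the final counter. This contradiction
proves the claim.

Now take a homogeneous trajectory with bounded inputs and outputs, and evaluate the
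linear part of the map $X$ on its first $n$ steps. The result lists its $s_0$, $s_n$,
$u_t$ and $y_t$. Each cell index is replaced by the linear part of an index function,
evaluated at the constant $V_0$-component. Thus all entries outside $\xi$ are bounded
by some $\beta$ independent of $n$. The linear part of a valid form vanishes on this
tuple, so its $\xi$-part $\lambda$ satisfies $|\lambda(\xi)|\le W\beta$. By the claim,
this holds for $q$ independent integer forms $\lambda$ of weight at most $W$. Cramer's
rule now bounds $\xi$ independently of $n$, so the trajectory is not a drift.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\tau$ be an affine loop with bounded scratch space. Take $D$ from
Lemma~\ref{lem:scratch} and a partition of $\gamma$ from Lemma~\ref{lem:part}. The
following are equivalent:
\begin{enumerate}
\item[\rm (i)] $\tau^+$ is first-order definable;
\item[\rm (ii)] no system of a regime of the partition has a drift;
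\item[\rm (iii)] for every quantifier-free $\phi(\tv)$, the relation
$(\phi\wedge\tau)^+$ is defined by a $\Sigma^0_2$-formula.
\end{enumerate}
These conditions are decidable, and the formulae in {\rm (iii)} are computable.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:lower}.
Condition (ii) is decidable by Proposition~\ref{prop:drift}(b).

Assume (ii). We construct a configuration $T(\underline k,t)$, given by terms in
$\tv,\tv',t$ and a tuple of integer variables $\underline k$, with the following
property:
\begin{quote}
for every run from $\tv$ to $\tv'$, some value of $\underline k$ gives
$T(\underline k,t)=\tv_t$ for all $0\le t\le n$.
\end{quote}
(An array of $T$ is a term with one more variable, its index.) Writing $n$ for $i'-i$,
the required formula is then
\begin{equation}\label{eq:acc}
\exists\underline k\left(
\begin{aligned}
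&n>0\ \wedge\ T(\underline k,0)=\tv\ \wedge\ T(\underline k,n)=\tv'\ \wedge\\
&\forall t\,\big(0\le t<n\to
 \phi(T(\underline k,t))\wedge\tau(T(\underline k,t),T(\underline k,t+1))\big)
\end{aligned}\right).
\end{equation}
Indeed, any witness exhibits a run of $\phi\wedge\tau$, and every such run provides a
witness. The formula is $\Sigma^0_2$ because $\tau$ and array equalities are universal.

\emph{Cells that are not pending.}
Fix a run. For a cell $z$, let $m_t(z)$ be its content in $\tv'$ if some iteration
before $t$ writes it, and its content in $\tv$ otherwise. The test is a Presburger
condition, so $m_t(z)$ is a term. If $z$ is not pending at time $t$, then $m_t(z)$ is
its content in $\tv_t$.

\emph{Special times.}
Call a cell \emph{exceptional} if it has two writes more than $D$ apart. There are at
most $D$ such cells. Call $t\in[0,n]$ \emph{special} if one of the following holds:
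\begin{description}
\item[-] $t=0$ or $t=n$;
\item[-] the vectors $c_{t-D-1},\dots,c_{t+D}$ do not all lie in one regime of the
partition;
\item[-] they do, and an exceptional cell enters or leaves a block at iteration $t-1$.
\end{description}
The number of special times has a computable bound. Each regime meets the line of the
$c_t$ in an interval, so it contributes at most $2D+1$ times of the second kind. Each
other piece contributes at most one. Within a regime, a cell enters and leaves a given
block at most once.

Let $\underline k$ list the exceptional cells and the special times. For each special
time, let it also list the scalars and the indices and contents of the pending cells.
These lists have bounded length, so they fit in a fixed tuple. Together with $m_t$, they
give $\tv_t$ at every special time.

\emph{The remaining times.}
Suppose $t$ is not special, and let $t_0$ be the last special time before it. Then
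$c_{t_0-D},\dots,c_{t+D}$ all lie in one regime. Let $t_0<t'\le t$, and let $z$ be a
cell that is pending at $t'$ and not exceptional. It is written at iterations
$t_1<t'\le t_2$ with $t_2-t_1\le D$, through accesses $a[f]$ and $a[g]$. Hence
\[
|f(c_{t_1})-g(c_{t_1})|=|g(c_{t_2})-g(c_{t_1})|\le D\sigma ,
\]
so these accesses are linked. Their block contains $z$ at times $t_1$ and $t_2$. As it
moves monotonically, it contains $z$ at times $t'-1$ and $t'$. Blocks are disjoint, so
$z$ neither enters nor leaves any block at iteration $t'-1$.

Exceptional cells do not enter or leave either, since $t'$ is not special. Thus the
cells that enter or leave at iteration $t'-1$ are not pending at $t'$. The input
$u_{t'-1}$ and the output $y_{t'-1}$ can therefore be read from $m_{t'}$.

The state $s_{t_0}$ is known from $\tv_{t_0}$. If $t-t_0\ge\dim S$,
Proposition~\ref{prop:drift}(c), applied from time $t_0$, gives a term for $s_t$.
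Otherwise we unfold \eqref{eq:sys}. Rational coefficients are handled by divisions,
which are exact on a run.

Finally we assemble $\tv_t$. Scalars and block cells are given by $s_t$. An exceptional
cell outside the blocks has been outside them since $t_0$, so it has the same content as
in $\tv_{t_0}$. Every other cell $z$ is not pending and has content $m_t(z)$. All case
distinctions made here are Presburger conditions on $c_0$, $\underline k$, $t$ and the
index of the cell. This defines $T$.
\end{proof}

\begin{example}\label{ex:rel}
For Figure~\ref{fig:ex}(a), the acceleration can be written as
\[
\begin{aligned}
&i<i'\le N\ \wedge\ N'=N\ \wedge\\
&\forall j\ \ a'(j)=
 \big(\mathtt{if}\ i<j\le i'\ \mathtt{then}\ a'(j-1)+a(j)\ \mathtt{else}\ a(j)\big).
\end{aligned}
\]
Here $a'$ occurs on both sides, unlike in the $\Sigma^0_2$-assignments of \cite{AGS}. A
complete method has to allow this. The loop $a[i+1]:=2a[i]$ has no drift. If its
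acceleration were a $\Sigma^0_2$-assignment, substituting the constant function $1$ for
$a$ would define $n\mapsto2^n$ in Presburger arithmetic. \qed
\end{example}

The monotonic abstraction of \cite{AGS} still applies to preimages along
\eqref{eq:acc}. Once the universal variables are instantiated, finitely many reads of
primed arrays remain, and Ackermann's reduction replaces them by existential integer
variables.

\section{Unbounded scratch space}\label{sec:unb}

With a scratch array, a loop can keep the record of a computation for a long time and
then erase it. Definability then depends on whether the result can be recovered from
what was written in the meantime.

\begin{theorem}\label{thm:undec}
It is undecidable whether an affine loop has a definable acceleration. This holds even
if all strides are $1$ and only one array has cells that are written twice.
\end{theorem}

\begin{proof}
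It is undecidable whether an integer polynomial $P(p)$ has a zero in positive integers
\cite{Mat}. Write $P=\sum_j\varepsilon_jm_j$ as a nonempty sum, where
$\varepsilon_j=\pm1$ and each $m_j$ is a nonempty product of factors, each a variable
or the numeral $1$. Let $L$ be the total number of factors, and put
$\beta=\sum_jm_j(p)$.

The loop has parameters $p,K$ and scalars $x,w,f,s,q,\bar f,\bar s,\bar q$. Its guard
says that $i\ge0$ and that all parameters are positive. Starting at $i=K$, it executes
the following schedule, one assignment per iteration:
\[
\begin{aligned}
&(f,s,q):=(0,0,0);\\
&\text{for each monomial } m_j:\\
&\qquad f:=w;\\
&\qquad \text{for each factor } d \text{ of } m_j:\quad
  s:=0;\ \ (s:=s+f)\ \ d\text{ times};\ \ f:=s;\\
&\qquad q:=q+\varepsilon_jf;\\
&s:=0;\ \ (s:=s+q)\ \ K\text{ times}.
\end{aligned}
\]
There are finitely many stages, with boundaries affine in $p,K$, so conditions can
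select the current assignment. The schedule occupies the counter values $K\le i<E$ for
an affine $E=E(p,K)$. The barred scalars undergo the same assignments at the same
times, with $1$ in place of $w$. Every iteration also executes
\[
\mathsf{if}\ i<K\ \mathsf{then}\ x:=x+w;\qquad h[i]:=x;\qquad h[i-E]:=0,
\]
and finally stores $f,s,q,\bar f,\bar s,\bar q$ at index $i$ of six arrays, the
\emph{logs}. We show that $\tau^+$ is definable if and only if $P$ has no positive zero.

\emph{Suppose $P$ has no positive zero.}
During the schedule $s=\bar s\,w$. For each monomial $d_1\cdots d_l$, the scalar
$\bar s$ takes all values $t\,d_1\cdots d_{j-1}$ with $j\le l$ and $0\le t\le d_j$. By
mixed radix expansion, every integer in $[0,\beta]$ is a sum of $L$ such values. In the
last stage $\bar s$ takes all values $tP(p)$ with $0\le t\le K$. Since
$1\le|P(p)|\le\beta$, division with remainder shows that every $\kappa\in[0,K]$ is a
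signed sum of $L+1$ values of $\bar s$. The corresponding signed sum of values of $s$ is
$\kappa w$.

In a run whose counter goes from $i_0$ to $i_n$, we have $x_t=x_0+\kappa_tw$ with
$\kappa_t=\max(0,\min(t,K-i_0))\in[0,K]$. If $i_0\ge K$, then $x_t=x_0$. If $i_n\le E$,
only negative indices of $h$ are erased, and $x_t=h'(i_0+t-1)$ for $t\ge1$. Otherwise
the run contains the whole schedule, and $\kappa_tw$ is obtained by quantifying over
$L+1$ positions of the logs in $[K,E)$. So one first-order formula defines $x_t$ from
$\tv,\tv',t$ on all runs.

The rest of $\tv_t$ is then definable too. The scalar $w$ is constant, and the other six
are read from the logs. No cell of a log is written twice. The array $h$ is zero on
$[i_0-E,i_0+t-E)$, holds $x_{j-i_0+1}$ at the other indices $j\in[i_0,i_0+t)$, and is
unchanged elsewhere. As in \eqref{eq:acc}, $\tau^+$ is defined by saying that these
definitions are single-valued and describe a run from $\tv$ to $\tv'$.

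\emph{Suppose $P(p)=0$ for some positive $p$.}
Assume that $\Phi$ defines $\tau^+$, and take $W,\mu$ from Lemma~\ref{lem:ef}. Fix this
$p$ and some $K>W\beta$. Consider the run from $i=0$ to $i=E+K$ in which all arrays and
all scalars except $w$ start at zero.

At the end, $x$ and all nonzero cells of $h$ contain $Kw$. In the last stage of the
schedule $s=\bar s=0$, so the logs contain only values $j$ and $jw$ with $|j|\le\beta$.
Thus, as $w$ varies, $(\tv,\tv')$ is produced by a fixed scheme from a tuple with one
entry $Kw$, some entries $jw$ with $|j|\le\beta$, and some entries independent of $w$.

In a form of weight at most $W$ that involves the entry $Kw$, the total coefficient of
$w$ is nonzero. For large $w$, all such forms exceed $W\mu$ in absolute value. Replacing
that entry by $Kw+\mu$ therefore preserves $\Phi$ and makes $x'$ wrong, a contradiction.
\end{proof}

This reduction uses tests on the counter. We now turn to loops without them.

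\begin{definition}
An affine loop is \emph{uniform} if its body has no conditionals, all its strides are
$1$, and its guard involves only the parameters.
\end{definition}

Partition the guard of a uniform loop into polyhedra of parameters on which the order of
the offsets, including equalities, is fixed for each array. Work on one of them, and let
an array be accessed at $i+\ell_1(p)<\dots<i+\ell_l(p)$. For $j<l$, the cells in
$[i+\ell_j,i+\ell_{j+1})$ form a \emph{queue}. An iteration removes its front cell
$i+\ell_j$ and appends the updated cell $i+\ell_{j+1}$. A scalar is a queue of length
one.

Let $\alpha_t$ be the vector of all front values before iteration $t$, and $\beta_t$ the
vector of values it appends. The only other cells it reads are the cells $i+\ell_l$,
which still have their initial contents. Let $y_t$ be the values it leaves in the cells
$i+\ell_1$, which are final. Then
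\[
\beta_t=P\alpha_t+g_t,\qquad y_t=Q\alpha_t+g'_t,
\]
where $P,Q$ are fixed integer matrices, and $g_t,g'_t$ are affine in $c_t$ and those
initial contents. Let $\delta_j(p)\ge1$ be the lengths of the queues, and put
\[
\Delta=\mathrm{diag}\big(z^{\delta_j(p)}\big),\qquad
R_p(z)=\begin{pmatrix}1-\Delta P\\ Q\end{pmatrix}.
\]
A \emph{mode} of the loop is a complex number $z$ such that $R_p(z)$ has a nonzero kernel
for some $p$ satisfying the guard. Note that $0$ is never a mode. This is the Hautus
observability test \cite{Son}, with symbolic delays.

\begin{theorem}\label{thm:unif}
Let $\tau$ be a uniform loop.
\begin{enumerate}
\item[\rm (a)] If $\tau$ has no mode, $\tau^+$ is defined by a computable universal
formula.
\item[\rm (b)] If some mode is not a root of unity, $\tau^+$ is not definable.
\item[\rm (c)] It is decidable whether some mode is a root of unity, and whether some
mode is not a root of unity.
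\end{enumerate}
Hence the uniform loops with no root of unity among their modes form a decidable class,
on which definability of $\tau^+$ is decidable.
\end{theorem}

\begin{proof}
(a) It suffices to treat one polyhedron of parameters. Given $\tv,\tv'$, put $n=i'-i$.
Let $I(z)$ and $F(z)$ be the vectors of generating polynomials of the queues in $\tv$ and
$\tv'$, with the fronts as constant terms. Read $g_t,g'_t$ from $\tv$ and $y_t$ from
$\tv'$, and put
\[
G=I-z^nF+\Delta\sum_{t<n}g_tz^t,\qquad G'=\sum_{t<n}(y_t-g'_t)z^t .
\]
For $X=\sum_{t<n}\alpha_tz^t$, the equation $(1-\Delta P)X=G$ reads
$I+\Delta\sum_{t<n}\beta_tz^t=X+z^nF$. It says that, in each queue, the initial content
followed by the appended values equals the removed values followed by the final content.
As all $\delta_j\ge1$, induction on $t$ shows that it holds exactly when the $\alpha_t$
and $F$ are those of the run from $\tv$. The equation $QX=G'$ then says that the $y_t$
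are correct.

Assume the obvious frame conditions: $n>0$, $p'=p$ lies in the polyhedron, and each array
is unchanged outside $[i+\ell_1,i'+\ell_l)$ (everywhere, if it is not accessed). Then
$\tau^+(\tv,\tv')$ holds if and only if $R_pX=\binom{G}{G'}$ has a polynomial solution of
degree less than $n$.

Put $\chi=\det(1-\Delta P)$, so that $\chi(0)=1$, and $Y=\mathrm{adj}(1-\Delta P)\,G$. We
claim that such a solution exists if and only if
\begin{equation}\label{eq:det}
QY=\chi G'\qquad\text{and}\qquad \deg Y<n+\deg\chi .
\end{equation}
Necessity follows from $Y=\chi X$. Conversely, \eqref{eq:det} makes $X=Y/\chi$ a solution
in rational functions. Since there is no mode, at every complex point some maximal minor
of $R_p$ is nonzero. By Cramer's rule $X$ has no pole. So it is a polynomial, of degree
less than $n$.

Finally, $\chi$ and the entries of the adjugate are fixed integer combinations of powers
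of $z$ with exponents affine in $p$. Hence the coefficients of $z^t$ in $Y$ and $\chi G'$
are terms in $\tv,\tv',t$, and $\deg\chi$ is a term in $p$. So \eqref{eq:det} is a
universal formula.

(b) Let $R_p(z)\nu=0$ with $\nu\ne0$, and restrict the guard to this $p$. The line
$\Q\times\{p\}$ is a regime, and each block consists of the queues of an array and its
cell $i+\ell_l$. Put $z^{-l'}\nu_j$ at position $l'\ge0$ of queue $j$, and zero in all
other coordinates of the state. Since $\nu_j=z^{\delta_j}(P\nu)_j$ and $Q\nu=0$, this
complex state is an eigenvector of $A$ with eigenvalue $1/z$, and it is annihilated by
$C$. So $1/z$ is an eigenvalue of $A|_H$. If it is not a root of unity,
Propositions~\ref{prop:drift}(a) and~\ref{prop:lower} show that the restriction of
$\tau^+$ to $p$ is not definable. Then neither is $\tau^+$.

(c) See Appendix~\ref{app:modes}.
\end{proof}

\begin{example}\label{ex:23}
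Take the guard $d\ge1$ and the body
\[
x:=2x+a[i];\qquad b[i]:=x;\qquad b[i-d]:=x-3\,b[i-d].
\]
The nonzero rows of $R_d(z)$ are $(1-2z,\ 0)$, $(-2z^d,\ 1)$ and $(2,\ -3)$. A mode
requires $z=1/2$ and $2^d=3$. There is none, so the acceleration is definable. If $3$ is
replaced by $4$, it is not. It becomes definable again under the guard $d\ge3$. \qed
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}

For affine loops with bounded scratch space, first-order acceleration has a complete
algorithm: it returns either a $\Sigma^0_2$-formula or a drift, which certifies that no
formula exists. For arbitrary affine loops no such algorithm is possible.

Several questions remain. Theorem~\ref{thm:unif} does not settle uniform loops that have
modes, all of them roots of unity. For one particular guard on array contents, the absence
of drifts is sufficient but need not be necessary. We have not studied nested loops, the
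complexity of our algorithms or their behavior in a model checker, and we make no claim
that satisfiability of the computed formulae is decidable.

\appendix

\section{Proof of Lemma~\ref{lem:ef}}\label{app:ef}

We may assume that all atoms are unnested: $u=v$, $u<v$, $u+v=w$, $u=0$, $u=1$ or
$a(u)=v$. We use induction on formulae, treating free variables as constants. For atoms,
$W=3$ and $\mu=1$ suffice. In particular, $a(u)=v$ is determined by the scheme and by
equalities among the entries and $0$. For Boolean connectives, take the maximum of the
$W$'s and the product of the $\mu$'s.

For a quantifier, let $W,\mu$ work for the subformula, and put
\[
L=W!,\qquad \mu'=L\mu,\qquad W'=2LW+\mu' .
\]
By symmetry it suffices to show the following: if $X\equiv_{W',\mu'}X'$, then for every
integer $\eta$ there is an integer $\eta'$ with $(X,\eta)\equiv_{W,\mu}(X',\eta')$.

Consider a form $c\eta+f(X)$ of weight at most $W$ with $c\ne0$. Its sign is determined by
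comparing $L\eta$ with $-(L/c)f(X)$, a form of weight at most $LW$. Let $\mathcal G$ be the
finite set of all forms on $X$ of weight at most $LW$. For $g,g'\in\mathcal G$ we have
$g(X)\equiv g(X')\pmod{\mu'}$. Moreover, the numbers $g'(X)-g(X)$ and $g'(X')-g(X')$ are
equal, or both above $\mu'$, or both below $-\mu'$.

We need an integer congruent to $L\eta$ modulo $\mu'$ that is placed among the $g(X')$ as
$L\eta$ is among the $g(X)$. If $L\eta=g(X)$, take $g(X')$. If $L\eta$ is below or above
all the $g(X)$, take any sufficiently small or large integer in its residue class.
Otherwise $L\eta$ lies strictly between consecutive values $g(X)<g'(X)$. If their distance
is at most $\mu'$, take $L\eta+g(X')-g(X)$. If it is larger, every residue class occurs
strictly between $g(X')$ and $g'(X')$.

The chosen integer equals $L\eta'$ for an integer $\eta'\equiv\eta\pmod\mu$, as required.
\qed

\section{Proof of Theorem~\ref{thm:unif}(c)}\label{app:modes}

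We use the following published results. The Mahler measure $\mathrm M(g)$ of a nonzero
Laurent polynomial is the geometric mean of $|g|$ on the unit torus. For $a\in\Z^N$, write
$z^a=(z^{a_1},\dots,z^{a_N})$. Let $\omega(a)$ be the least maximum norm of a nonzero
integer vector orthogonal to $a$, or $\infty$ if there is none.

\begin{enumerate}
\item[(F1)] Suppose a sum of $l$ roots of unity with nonzero rational coefficients
vanishes, and no proper nonempty subsum does. Then the ratios of these roots have orders
dividing the product of the primes up to $l$ \cite{Man}.
\item[(F2)] The existential theory of the integers with addition, order and divisibility is
decidable \cite{Bel,Lip}.
\item[(F3)] A primitive integer Laurent polynomial $g$ has $\mathrm M(g)>1$ unless it is, up
to sign and a monomial, a product of cyclotomic polynomials evaluated at monomials
\cite{Boy}.
\item[(F4)] $\mathrm M(g(z^a))\to\mathrm M(g)$ as $\omega(a)\to\infty$ \cite{Law}.
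\item[(F5)] (Bombieri--Zannier.) For a subvariety $Y\subseteq(\overline\Q^{\,*})^N$ of
codimension at least $2$, there is an effectively computable $c_Y$ with the following
property. If $z^a\in Y$ and $z\in\overline\Q^{\,*}$ is not a root of unity, then
$\omega(a)\le c_Y$. See \cite[Theorem~4.1]{BMZ}, and \cite[Theorem~3.1 and Remark~3.2]{ALS}
for this form and its effectivity.
\end{enumerate}

Fix one polyhedron of parameters. For a given $p$, the modes are the common zeros of the
maximal minors of $R_p(z)$. Each minor is a fixed integer combination of powers
$z^{\ell(p)}$ with $\ell$ affine. One of the minors is $\chi\ne0$, so modes are algebraic.

\emph{Roots of unity.}
By Galois conjugation, it suffices to look for a mode
$\zeta_N=\exp(2\pi\sqrt{-1}/N)$, with $N\ge1$ unknown. Let $L$ be the product of the primes
up to the largest number of terms in a minor. By (F1), a minor vanishes exactly when its
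terms can be partitioned into vanishing groups within which the ratios of the powers of
$\zeta_N$ are $L$-th roots of unity. There are finitely many choices of partitions and
ratios, and for each choice we can check whether the groups vanish.

The vanishing of all minors is therefore a computable disjunction of conjunctions of
equations $\zeta_N^{\ell(p)}=\zeta_L^{\,j}$, with $\ell$ affine and $j$ a numeral. Such an
equation means that $LN$ divides $L\ell(p)-jN$. By (F2), the existence of $p$ and $N$ is
decidable.

\emph{Other modes.}
We use induction on the dimension of the polyhedron, which we may assume wide by
Lemma~\ref{lem:wide}(a). Parametrize the integer points of its affine hull bijectively by
an affine function of $q\in\Z^l$, and put $a=(1,q)$. The minors then have the form
$f_j(z^a)$, for fixed integer Laurent polynomials $f_j$ in $l+1$ variables that are not all
zero. Compute their primitive greatest common divisor $g$. By factoring $g$ we can decide
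whether it has the special shape in (F3): each irreducible factor must have collinear
exponents and come from a cyclotomic polynomial.

Suppose $g$ does not have that shape. By Lemma~\ref{lem:wide}(b), the polyhedron contains
integer points with $\omega(a)$ above any given bound. When $\omega(a)$ is large, distinct
monomials of $g$ remain distinct in $g(z^a)$, so $g(z^a)$ is primitive. By (F3) and (F4),
its Mahler measure exceeds $1$. It thus has a nonzero root that is not a root of unity, and
this root is a mode.

Suppose $g$ has that shape. The Laurent polynomial $g(z^a)$ is nonzero, since it divides
$\chi$, and all its nonzero roots are roots of unity. So any other mode $z$ satisfies
$z^a\in Y$, where $Y$ is the common zero set of the $f_j/g$. These have no common factor,
so $Y$ is empty or has codimension at least $2$. If it is empty, there is no such mode.
Otherwise, by (F5), $b\cdot(1,q)=0$ for one of finitely many computable vectors $b\ne0$.
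Each such equation is unsatisfiable or defines a proper hyperplane of the affine hull. We
intersect the polyhedron with these hyperplanes and apply the induction hypothesis. \qed

\end{document}
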